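\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Prob}{\mathcal P}
\newcommand{\opt}{\mathcal E^*}

\title{The Exact Error of Incorrect Equivariance\\ for Arbitrary Group Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant model cannot fit a task that violates its symmetry. Wang et al.\ (2023) bound the resulting error from below by an integral over a fundamental domain. Their bounds need a density, a smooth decomposition of the input space into orbits and, for equivariant regression, stabilizers of finite volume. We remove these hypotheses and determine the error exactly. A stopped reversible random walk along the orbits gives a family of lower bounds, and we prove that they converge to the least error of an equivariant model. The result holds for every Borel action of a Polish group, every data distribution, every finite-dimensional output representation, and every loss with compact sublevel sets. The optimal model may be randomized in general, and it can be taken deterministic for invariant tasks and convex losses. The walk is explicit for every locally compact group, amenable or not. The proof rests on a rigidity theorem: a randomized model that is equivariant on average along a reversible walk is equivariant along almost every step. The same walk extends the bounds to approximately equivariant models.
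\end{abstract}

\section{Introduction}

Building a symmetry into a network~\cite{cohen} restricts the functions it can represent, and the restriction has a price when the task does not share the symmetry. Wang et al.~\cite{wang} estimate this price orbit by orbit. They choose a fundamental domain $F$, find the best output at each $x\in F$, and integrate the remaining loss over $F$. This gives lower bounds for invariant classification, invariant regression and equivariant regression \cite[Theorems 4.3, 4.8, 4.9]{wang}.

Many symmetries fall outside this argument. A change of lattice basis acts on the fractional coordinates of a planar crystal through $SL_2(\mathbb Z)$, and this action on the torus has no measurable fundamental domain. The Lorentz group acts on the momentum of a massless particle with a stabilizer of infinite volume, so the weight in the regression bound of~\cite{wang} vanishes. Neither group is amenable, so averaging over large subsets of the group is unavailable. Neither acts orthogonally on vector outputs. Can the error still be found by solving fitting problems inside single orbits?

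We show that it can, and make three contributions. The first is an exact form of the three theorems of~\cite{wang} without their regularity hypotheses (Theorem~\ref{thm:main}). Writing $\ell(x,v)$ for the loss of output $v$ at input $x$, we prove
\begin{equation}\label{eq:intro}
\min_{\kappa\text{ equivariant}}\err(\kappa)=\lim_{\lambda\to\infty}\int_X\ \inf_{v}\int_G \ell(gx,gv)\,W_\lambda(x,dg)\ p(dx).
\end{equation}
Here $W_\lambda(x,\cdot)$ is the law of a stopped random walk, which does not depend on the labels or the loss. Every finite $\lambda$ already gives a lower bound. Where an earlier bound applies and is tight, \eqref{eq:intro} necessarily returns the same number. The gain is that \eqref{eq:intro} holds with equality for all actions and distributions, and for a much larger class of losses.

The second contribution is the rigidity theorem behind \eqref{eq:intro} (Theorem~\ref{thm:rigid}). It takes the place of amenability, and it needs no moment, irreducibility or ergodicity assumption.

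Third, we drop the assumption that the model is exactly equivariant (Section~\ref{sec:approx}). We bound the error of any classifier in terms of its equivariance defect. For regression with an orthogonal representation, we find the least possible error at every positive level of the defect.

\section{Related Work}

\textbf{Error under Symmetry Mismatch.} The first bound of this type assumes a finite group and an invariant density~\cite{surprising}. Our starting point is its generalization in~\cite{wang}. Berman et al.~\cite{berman} carry these bounds over to calibration error, keeping the fundamental domain. Petrache and Trivedi~\cite{petrache} bound the approximation error of partially and approximately equivariant models for finite and compact groups, with the defect measured in the uniform norm. For a compact group, an invariant distribution and an orthogonal representation, the best equivariant regressor is the group average~\cite{elesedy}. Randomized equivariant models are studied in~\cite{bloem}.

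\textbf{Averaging over Noncompact Groups.} The Hunt--Stein method~\cite{lehmann} produces an equivariant decision rule as a weak limit of averaged rules; see Orbanz~\cite{orbanz} for a recent general treatment. We borrow the passage to a weak limit. That method requires amenability, and Section~\ref{sec:amen} shows that its input-independent averages cannot prove \eqref{eq:intro}. For invariant models, the least error can be described abstractly as a Bayes risk given the invariant $\sigma$-field, and Thorisson~\cite{thorisson} relates this $\sigma$-field to couplings along orbits. Our main difficulty arises when the group acts on the outputs by unbounded matrices, where conditioning on that $\sigma$-field does not solve the problem.

\textbf{Random Walks.} Furstenberg~\cite{stiff} calls an action \emph{stiff} when its stationary measures are invariant. Theorem~\ref{thm:rigid} is a stiffness result for linear cocycles over reversible chains. Its proof uses two known ideas: stationary measures on a vector space are tied to tightness of matrix products~\cite{bougerol}, and tight cocycles behave like cocycles into compact groups~\cite{schmidt}. We prove the forms we need. The use of stopped walks to solve Laplacian regularization problems, on which Theorem~\ref{thm:reg} is based, comes from learning on graphs~\cite{zhu,wu}.

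\section{Preliminaries}

\paragraph{Problem Statement.} Let $G$ be a Polish group, for example a countable group or a second countable Lie group. It acts in a Borel way on a standard Borel space $X$, and on $V=\R^n$ through a continuous representation $\rho$. We write $gv$ for $\rho(g)v$. The data distribution $p$ is any Borel probability measure on $X$. A \emph{loss} is a Borel function $\ell\colon X\times V\to[0,\infty]$ such that $\{v:\ell(x,v)\le t\}$ is compact for all $x$ and all $t<\infty$.

For regression with Borel ground truth $f$, take $\ell(x,v)=\|v-f(x)\|^2$. For classification, let $Y\subset V$ be the set of one-hot labels, which $G$ may fix or permute. Take $\ell(x,v)=\mathbf 1(v\ne f(x))$ for $v\in Y$, and $\ell(x,v)=\infty$ otherwise. Cross-entropy on the probability simplex is also covered.

\paragraph{Equivariant Models.} Let $\Prob(V)$ be the space of probability measures on $V$ with the weak topology. The group acts on it by pushforward. A \emph{model} is a map $\kappa\colon X\to\Prob(V)$ that agrees $p$-a.e.\ with a Borel map. It is \emph{equivariant} if $\kappa(gx)=g\kappa(x)$ for all $g$ and $x$. A deterministic model $h\colon X\to V$ is the case $\kappa(x)=\delta_{h(x)}$. Define
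\[
\err(\kappa)=\int_X\int_V\ell(x,v)\,\kappa(x,dv)\,p(dx),\qquad \opt=\inf_{\kappa\text{ equivariant}}\err(\kappa).
\]

\subsection{Tests of Equivariance}

\begin{definition}[Test]
A \emph{test} is a probability measure $\eta$ on $X\times G$ whose $X$-marginal is $p$. It is \emph{complete} if every Borel model with $\kappa(gx)=g\kappa(x)$ for $\eta$-a.e.\ $(x,g)$ agrees $p$-a.e.\ with an equivariant model.
\end{definition}

\begin{proposition}\label{prop:test}
(a) If $G$ is locally compact and the probability measure $\nu$ has the same null sets as Haar measure, then $p\otimes\nu$ is complete.
(b) For every Polish group there is a complete test that depends only on the action, $\rho$ and $p$.
\end{proposition}

The proof is in Appendix~\ref{app:test}.

\subsection{The Orbit Walk}

Fix a test $\eta$. The involution $J(x,g)=(gx,g^{-1})$ reverses the move from $x$ to $gx$. Symmetrize $\eta$ and disintegrate it over $X$:
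\[
\sigma=\tfrac12(\eta+J_*\eta),\qquad \sigma(dx,dg)=\mu(dx)\,K(x,dg).
\]
Then $\mu=\frac12(p+p')$, where $p'$ is the law of $gx$ under $\eta$. Let $a\colon X\to[0,2]$ be a Borel version of $dp/d\mu$.

\begin{definition}[Orbit Walk]
Starting at $x_0$, draw $\gamma_{j+1}\sim K(x_j,\cdot)$ and set $x_{j+1}=\gamma_{j+1}x_j$. Put $\Gamma_0=e$ and $\Gamma_j=\gamma_j\cdots\gamma_1$. Given $\lambda>0$, stop at time $j\ge0$ with probability $s(x_j)$, where
\[
s=\frac{a}{a+2\lambda}\le\frac1{1+\lambda}.
\]
Let $\tau$ be the stopping time, and let $W_\lambda(x,\cdot)$ be the law of $\Gamma_\tau$ on $\{\tau<\infty\}$ when $x_0=x$.
\end{definition}

\begin{example}
Suppose $p$ has a density $p(x)$ with respect to a $G$-invariant measure, and $\eta=p\otimes\nu$ with $\nu$ invariant under inversion. At $x$, the walk stops with weight $p(x)$ and moves to $gx$ with weight $\lambda\,(p(x)+p(gx))\,\nu(dg)$. It can cross pairs that are \emph{extrinsic} in the sense of~\cite{wang}, meaning $p(x)>0=p(gx)$, but it stops only where there is data.
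\end{example}

\begin{lemma}\label{lem:walk}
\leavevmode
\begin{enumerate}
\item[(i)] For the unstopped walk with $x_0\sim\mu$, the pairs $(x_0,\Gamma_j)$ and $(x_j,\Gamma_j^{-1})$ have the same law.
\item[(ii)] If $x_0\sim p$, then $\sum_{j\ge0}\Pb(x_j\in\cdot\,,\ \tau\ge j)\le p+2\lambda\mu$. In particular, $\tau<\infty$ a.s. For Borel $C\subseteq X\times G$, the expected number of $j<\tau$ with $(x_j,\gamma_{j+1})\in C$ is at most $2\lambda\sigma(C)$.
\item[(iii)] If $x_0\sim p$, then $(x_0,\Gamma_\tau)$ and $(x_\tau,\Gamma_\tau^{-1})$ have the same law. In particular, $x_\tau\sim p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $J_*\sigma=\sigma$, the measure $\mu$ is stationary, and each move $e_i=(x_{i-1},\gamma_i)$ has law $\sigma$. Given $x_i$, the moves up to time $i$ are independent of the later moves. These two properties determine the law of the path $(e_1,\dots,e_j)$, and the reversed path $(Je_j,\dots,Je_1)$ also has them. Hence the two paths have the same law.

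(ii) Let $S$ be the sub-Markov kernel on $X$ that survives with probability $1-s$ and then moves. Put $m=p+2\lambda\mu=(a+2\lambda)\mu$. Then $(1-s)m=2\lambda\mu$, so stationarity gives $m=p+mS$. Iterating yields $\sum_j pS^j\le m$, which is the first claim. Taking total masses gives $\E[\tau+1]\le1+2\lambda$. The expected counting measure of the moves is at most $(1-s(x))\,m(dx)K(x,dg)=2\lambda\sigma$.

(iii) On $\{\tau=j\}$, the law of the path has the following density with respect to the stationary path law in (i):
\[
a(x_0)\,s(x_j)\prod_{i<j}(1-s(x_i))=\frac{(2\lambda)^j\,a(x_0)\,a(x_j)}{\prod_{i=0}^j(a(x_i)+2\lambda)}.
\]
This density is unchanged by reversal. Sum over $j$.
\end{proof}

\section{Exact Approximation Error from Incorrect Equivariance}

The \emph{total dissent} of~\cite{wang} is the least loss that a single output incurs on an entire orbit. We weight the orbit by the walk instead.

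\begin{definition}[Local Dissent]
The local dissent at $x$ and its mean are
\[
k_\lambda(x)=\inf_{v\in V}\int_G\ell(gx,gv)\,W_\lambda(x,dg),\qquad B_\lambda=\int_Xk_\lambda(x)\,p(dx).
\]
\end{definition}

The partial infimum of a nonnegative Borel function is universally measurable and has universally measurable $\varepsilon$-minimizers \cite[Propositions 7.47 and 7.50]{bs}. Thus $B_\lambda$ is well defined, and $\varepsilon$-minimizers can be made Borel by a change on a $p$-null set.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every test and every $\lambda>0$, every equivariant model satisfies $\err(\kappa)\ge B_\lambda$.
\item[(b)] If the test is complete, then $\lim_{\lambda\to\infty}B_\lambda=\opt$, and some equivariant model has error $\opt$.
\item[(c)] If $\rho$ is trivial, or if $\ell$ is convex in $v$, this model can be taken deterministic.
\end{enumerate}
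\end{theorem}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start the walk from $p$. By Lemma~\ref{lem:walk}(iii), $x_\tau\sim p$, and by equivariance $\kappa(x_\tau)=\Gamma_\tau\kappa(x_0)$. Therefore
\[
\err(\kappa)=\E\int_V\ell(x_\tau,v)\,\kappa(x_\tau,dv)=\int_X\int_V\int_G\ell(gx,gv)\,W_\lambda(x,dg)\,\kappa(x,dv)\,p(dx).
\]
The innermost integral is at least $k_\lambda(x)$.
\end{proof}

\subsection{Tightness of the Bound}

The minimizers in $k_\lambda(x)$ are chosen separately at each $x$, and need not fit together into an equivariant model. We will turn them into a fixed point of the averaging operator
\[
(T\kappa)(x)=\int_G g^{-1}\kappa(gx)\,K(x,dg).
\]
The next theorem shows that this suffices.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\sigma(dx,dg)=\mu(dx)K(x,dg)$ be any $J$-invariant probability measure on $X\times G$. If $\kappa\colon X\to\Prob(V)$ is Borel and $T\kappa=\kappa$ holds $\mu$-a.e., then $\kappa(gx)=g\kappa(x)$ for $\sigma$-a.e.\ $(x,g)$.
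\end{theorem}

The proof is in Appendix~\ref{app:rigid}. The fixed point equation keeps the matrices $\rho(\Gamma_j)^{-1}$ bounded in probability on the span of the outputs. Reversibility then bounds their inverses, after which a Hilbert space argument applies. It matters that the outputs lie in a vector space. On the projective line, a symmetric walk on $SL_2(\mathbb Z)$ with full support has a stationary probability measure by compactness, but there is no invariant one.

We also use the compactness theorem for Young measures~\cite{balder,valadier}. Let $C$ be a compact metrizable space. Any sequence of Borel maps $\kappa_i\colon X\to\Prob(C)$ has a subsequence and a Borel limit $\kappa\colon X\to\Prob(C)$ such that, along the subsequence,
\begin{equation}\label{eq:young}
\iint\phi(x,v)\,\kappa(x,dv)\,\mu(dx)\le\liminf_i\iint\phi(x,v)\,\kappa_i(x,dv)\,\mu(dx)
\end{equation}
for every Borel $\phi\colon X\times C\to[0,\infty]$ that is lower semicontinuous in $v$. In particular, the integrals converge when $\phi$ is bounded, Borel and continuous in $v$.

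\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $B=\liminf_{\lambda\to\infty}B_\lambda$. By (a), it suffices to find an equivariant model with error at most $B$. If $B=\infty$, the constant model $\delta_0$ will do. Assume $B<\infty$.

\emph{Step 1: approximate fixed points.} Choose a Borel $h_\lambda\colon X\to V$ that attains $k_\lambda(x)$ to within $1/\lambda$ for $p$-a.e.\ $x$. Let $\kappa_\lambda(x)$ be the law of $\Gamma_\tau^{-1}h_\lambda(x_\tau)$ for the walk started at $x$, with output $0$ if $\tau=\infty$. For $x_0\sim p$, Lemma~\ref{lem:walk}(iii) gives
\begin{equation}\label{eq:errk}
\err(\kappa_\lambda)=\E\,\ell\big(x_0,\Gamma_\tau^{-1}h_\lambda(x_\tau)\big)=\E\,\ell\big(\Gamma_\tau x_0,\Gamma_\tau h_\lambda(x_0)\big)\le B_\lambda+1/\lambda.
\end{equation}
Conditioning on the first step gives $\kappa_\lambda=s\,\delta_{h_\lambda}+(1-s)\,T\kappa_\lambda$. Hence, for every $x$, the variation norm of $\kappa_\lambda(x)-T\kappa_\lambda(x)$ is at most $2/(1+\lambda)$.

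\emph{Step 2: the limit.} Let $C=V\cup\{\infty\}$ be the one-point compactification, on which $G$ acts by homeomorphisms fixing $\infty$. Choose $\lambda_i\to\infty$ such that $B_{\lambda_i}\to B$ and $\kappa_{\lambda_i}$ has a limit $\kappa\colon X\to\Prob(C)$ as in \eqref{eq:young}. Let $\phi$ be bounded, Borel and continuous in $v$. Then $\phi'(x,v)=\int\phi(gx,gv)K(x,dg)$ has the same properties. For any Borel $\kappa'\colon X\to\Prob(C)$, the $J$-invariance of $\sigma$ gives
\[
\iint\phi(x,v)\,(T\kappa')(x,dv)\,\mu(dx)=\iint\phi'(x,v)\,\kappa'(x,dv)\,\mu(dx).
\]
So $T\kappa_{\lambda_i}$ converges to $T\kappa$ against all such $\phi$. By Step 1, $T\kappa=\kappa$ holds $\mu$-a.e.

Set $\ell(x,\infty)=\infty$. Since its sublevel sets are compact, $\ell(x,\cdot)$ is lower semicontinuous on $C$. Apply \eqref{eq:young} to $a(x)\ell(x,v)$, with $0\cdot\infty=0$. Together with \eqref{eq:errk}, this gives $\err(\kappa)\le B$.

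\emph{Step 3: no mass escapes.} Let $z(x)=\kappa(x,\{\infty\})$. As $\err(\kappa)<\infty$, we have $z=0$ $p$-a.e. The equation $z(x)=\int z(gx)K(x,dg)$ then gives $z(gx)=0$ for $\sigma$-a.e.\ $(x,g)$ with $a(x)>0$. Now $\eta\le2\sigma$, and $a(x)>0$ holds $\eta$-a.e. Thus $z=0$ $p'$-a.e., and so $\mu$-a.e.

After a change on a $\mu$-null set, $\kappa$ takes values in $\Prob(V)$. By Theorem~\ref{thm:rigid}, $\kappa(gx)=g\kappa(x)$ holds $\sigma$-a.e., and hence $\eta$-a.e. Completeness provides an equivariant model with the same error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\kappa$ be optimal. Suppose $\rho$ is trivial. Take a Borel map $q\colon\Prob(V)\times[0,1]\to V$ such that $q(m,u)$ has law $m$ when $u$ is uniform. The models $h_u(x)=q(\kappa(x),u)$ are invariant and their errors average to $\opt$. One of them therefore has error at most $\opt$.

Suppose $\ell$ is convex. Let $h(x)$ be the mean of $\kappa(x)$ when its first moment is finite, and $0$ otherwise. Then $h$ is equivariant. A convex function with compact sublevel sets is bounded below by $c\|v\|-c'$ for some $c>0$ and $c'$. So the first moment is finite whenever $\int\ell(x,v)\kappa(x,dv)<\infty$, and Jensen's inequality gives $\err(h)\le\err(\kappa)$.
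\end{proof}

\subsection{Classification and Regression}

Evaluating $k_\lambda$ gives exact versions of Theorems 4.3, 4.8 and 4.9 of~\cite{wang}.

\begin{corollary}\label{cor:three}
Fix a complete test, and assume $f\in L^2(p)$ in the regression cases. The least error of a deterministic equivariant model is attained and equals $\lim_{\lambda\to\infty}\int k_\lambda\,dp$. With $g\sim W_\lambda(x,\cdot)$, the local dissent is given for $p$-a.e.\ $x$ by
\begin{align*}
k_\lambda(x)&=1-\max_{y\in Y}\Pb\big(f(gx)=y\big)&&\text{for invariant classification,}\\
k_\lambda(x)&=\E\|f(gx)-\E f(gx)\|^2&&\text{for invariant regression,}\\
k_\lambda(x)&=\inf_{v\in V}\E\|f(gx)-gv\|^2&&\text{for equivariant regression.}
\end{align*}
If $Q=\E[\rho(g)^T\rho(g)]$ is finite, the last infimum is attained at $v=Q^{-1}\E[\rho(g)^Tf(gx)]$.
\end{corollary}

\begin{proof}
All three cases fall under Theorem~\ref{thm:main}(c). By Lemma~\ref{lem:walk}(iii), $\E\|f(gx)\|^2<\infty$ for $p$-a.e.\ $x$. The formulas follow by taking the most likely label, taking the mean, and solving the normal equations. The matrix $Q$ is positive definite because each $\rho(g)$ is invertible.
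\end{proof}

In the next two examples the earlier regression bound gives no information, and the limit can be identified by hand.

\begin{example}[Stabilizer of infinite volume]
Let $SO^+(1,3)$ act on the future light cone $X$ and on $V=\R^4$, and let $x$ and $f(x)$ have finite second moments. The action on $X$ is transitive with stabilizer $SE(2)$. The weight $\alpha$ of~\cite{wang} contains the reciprocal of the stabilizer's volume, so it is zero. The stabilizer of $x$ fixes only multiples of $x$, so the deterministic equivariant models are $h(x)=cx$. Hence $B_\lambda\to\E\|f(x)\|^2-(\E[f(x)\cdot x])^2/\E\|x\|^2$.
\end{example}

\begin{example}[No fundamental domain]
Let $SL_2(\mathbb Z)$ act on $X=\R^2/\mathbb Z^2$ and on $V=\R^2$, and let $p$ have a positive density. The group is infinite, acts freely almost everywhere, and preserves a finite measure. So no measurable set meets almost every orbit exactly once. If $h$ is equivariant, its law under Lebesgue measure is invariant under a hyperbolic matrix, and Poincar\'e recurrence forces $h=0$ a.e. Hence $B_\lambda\to\E\|f(x)\|^2$. The local dissent detects this although, on a typical single orbit, any output at one point extends equivariantly.
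\end{example}

\begin{example}[The qualifications in Theorem~\ref{thm:main} are needed]
Let $X$ be a point. If $G$ swaps two labels, the only equivariant classifier is a fair coin, so (c) fails for general losses. Next let $j\in\mathbb Z$ act on $\R$ by $2^j$, and take $\ell(v)=\max(1-v,0)$, whose sublevel sets are not compact. The only equivariant model is $\delta_0$, so $\opt=1$. Letting $v\to\infty$ shows that $B_\lambda=0$.
\end{example}

\section{Approximately Equivariant Models}\label{sec:approx}

Networks trained with augmentation or a consistency penalty are not exactly equivariant, so the bounds of~\cite{wang} do not apply to them. For any test $\eta$ and any Borel $h$, define the \emph{defects}
\[
\Delta_{\rm cls}(h)=\eta\{(x,g):h(gx)\ne gh(x)\},\qquad\Delta_{\rm reg}(h)=\int\|h(gx)-gh(x)\|^2\,d\eta.
\]
For $\eta=p\otimes\nu$, these are the usual consistency losses.

\subsection{Lower Bound for Approximately Equivariant Classifiers}

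\begin{theorem}\label{thm:cls}
Every Borel classifier $h\colon X\to Y$ satisfies $\err(h)\ge B_\lambda-2\lambda\Delta_{\rm cls}(h)$ for all $\lambda>0$.
\end{theorem}

\begin{proof}
The set $C=\{(x,g):h(gx)\ne gh(x)\}$ is $J$-invariant, so $\sigma(C)=\Delta_{\rm cls}(h)$. By Lemma~\ref{lem:walk}(ii), the walk from $p$ makes a move in $C$ with probability at most $2\lambda\Delta_{\rm cls}(h)$. If it makes none, then $h(x_\tau)=\Gamma_\tau h(x_0)$. Since $x_\tau\sim p$,
\[
B_\lambda\le\Pb\big(\Gamma_\tau h(x_0)\ne f(x_\tau)\big)\le\err(h)+2\lambda\Delta_{\rm cls}(h).\qedhere
\]
\end{proof}

For a complete test, it follows that $\liminf_i\err(h_i)\ge\opt$ whenever $\Delta_{\rm cls}(h_i)\to0$.

\subsection{Exact Trade-off for Regression}

Start the walk from $p$ and put $D_\lambda=\frac12\E\|f(x_\tau)-\Gamma_\tau f(x_0)\|^2$. Both endpoints have law $p$, so only pairs in the Incorrect Set of~\cite{wang} contribute. Extrinsic pairs affect $D_\lambda$ by connecting data points to one another.

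\begin{theorem}\label{thm:reg}
Let $\rho$ be orthogonal and $f\in L^2(p)$. With $h$ ranging over Borel maps $X\to V$, and for all $\lambda,\varepsilon>0$,
\[
\min_h\big(\err(h)+\lambda\Delta_{\rm reg}(h)\big)=D_\lambda,\qquad
\inf_{\Delta_{\rm reg}(h)\le\varepsilon}\err(h)=\sup_{\lambda>0}\,(D_\lambda-\lambda\varepsilon).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reg}.

\begin{example}
Let $G$ be compact with Haar probability measure $\nu$, let $p$ be invariant, and take $\eta=p\otimes\nu$. Then $W_\lambda(x,\cdot)=(\delta_e+2\lambda\nu)/(1+2\lambda)$, which tends to the uniform weighting of the orbit. For orthogonal $\rho$, the group average is an orthogonal projection, so $D_\lambda=2\lambda\opt/(1+2\lambda)$. The least error at defect $\varepsilon$ is therefore $\max(\sqrt{\opt}-\sqrt{\varepsilon/2},0)^2$.
\end{example}

\section{Failure of Input-Independent Averaging}\label{sec:amen}

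A simpler lower bound for invariant classification is the least error in predicting $f(x)$ from $gx$, where $g\sim\nu$ is independent of $x$. Without amenability, this bound can miss almost all of the error for every $\nu$ at once. The argument is the classical Reiter--Glicksberg one~\cite{greenleaf}.

\begin{proposition}\label{prop:amen}
Let $G$ be countable and non-amenable, and let $0<\varepsilon<1/2$. There is an invariant binary classification task with $\opt=1/2$ such that, for every probability measure $\nu$ on $G$, some classifier $h$ has $\Pb_{x\sim p,\,g\sim\nu}(h(gx)\ne f(x))\le\varepsilon$.
\end{proposition}

\begin{proof}
We claim that some $\theta\in\ell^1(G)$ with sum zero and norm one has $\|\nu*\theta\|_1\ge1-2\varepsilon$ for all $\nu$. Otherwise, every function with sum zero can be shrunk by the factor $1-2\varepsilon$ through left convolution with a probability measure. Such convolutions preserve the sum and never increase norms. By composing them, we can make any finite collection of the functions $\delta_g-\delta_e$ arbitrarily small at once. This is Reiter's criterion for amenability, a contradiction.

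Let $G$ act on $X=G$ by left multiplication. Put $p=|\theta|$, and let $f$ record the sign of $\theta$. Invariant models are constant and each label has mass $1/2$, so $\opt=1/2$. Predicting by the sign of $\nu*\theta$ at $gx$ has error $(1-\|\nu*\theta\|_1)/2\le\varepsilon$.
\end{proof}

Apply the proposition to $(\delta_e+\nu)/2$. The resulting $h$ has $\err(h)\le2\varepsilon$, and $\Delta_{\rm cls}(h)\le2\varepsilon$ for the test $p\otimes\nu$. Theorem~\ref{thm:cls} gives $B_\lambda\le2\varepsilon(1+2\lambda)$. So for these groups and tests, the convergence in Theorem~\ref{thm:main} has no rate that is uniform over tasks.

\section{Discussion}

The error caused by incorrect equivariance is determined by fitting problems inside single orbits. This needs no fundamental domain, density, amenability, orthogonality or condition on stabilizers. Some limitations remain. As in~\cite{wang}, evaluating the bound requires knowledge of $p$, and tightness refers to arbitrarily expressive models, so continuous networks may do worse. For groups that are not locally compact, we prove that a complete test exists but do not construct one. We also do not claim that Theorem~\ref{thm:cls} is sharp at positive defect. Finding the exact trade-off for classification, and convergence rates for particular actions, are natural next problems.

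\appendix

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

\begin{proof}[Proof of (a)]
This is the classical argument for almost invariant functions~\cite{lehmann}. Let $\kappa$ be Borel with $\kappa(gx)=g\kappa(x)$ for $(p\otimes\nu)$-a.e.\ $(x,g)$. Let $X_0$ be the set of $x$ for which $g\mapsto g^{-1}\kappa(gx)$ is $\nu$-a.e.\ constant, and call the constant $\tilde\kappa(x)$. Both $X_0$ and $\tilde\kappa$ are Borel. To see this, compose with a Borel embedding of $\Prob(V)$ into $[0,1]$ and take the variance and the mean over $g$.

Right translations preserve $\nu$-null sets. So for $x\in X_0$ and $u\in G$,
\[
g^{-1}\kappa(gux)=u\,(gu)^{-1}\kappa(gux)=u\tilde\kappa(x)\quad\text{for $\nu$-a.e.\ }g.
\]
Thus $X_0$ is invariant and $\tilde\kappa$ is equivariant on it. Put $\tilde\kappa=\delta_0$ elsewhere. By Fubini's theorem, $\tilde\kappa=\kappa$ $p$-a.e.
\end{proof}

Part (b) uses a consequence of Kellerer's duality theorem \cite{kellerer}; see also~\cite{haydon}. If an analytic set $R\subseteq X\times X$ is null for every coupling of $p$ with itself, then $R\cap(X_0\times X_0)=\emptyset$ for some Borel set $X_0$ with $p(X_0)=1$.

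\begin{proof}[Proof of (b)]
Call a test \emph{balanced} if $gx$ also has law $p$. Let $\mathcal M$ be the space of models modulo $p$-null sets, with convergence in probability. It is separable and metrizable. For balanced $\eta$, the set $\mathcal M_\eta$ of models with $\kappa(gx)=g\kappa(x)$ $\eta$-a.e.\ is well defined. It is closed, as one sees by passing to an a.e.\ convergent subsequence. By the Lindel\"of property, the intersection of all the $\mathcal M_\eta$ equals $\bigcap_{j\ge1}\mathcal M_{\eta_j}$ for some sequence $(\eta_j)$. We show that $\eta^*=\sum_j2^{-j}\eta_j$ is complete.

Let $\kappa\in\mathcal M_{\eta^*}$ be Borel. Then $\kappa\in\mathcal M_\eta$ for every balanced $\eta$. Put
\[
C=\{(x,g):\kappa(gx)\ne g\kappa(x)\},\qquad R=\{(x,gx):(x,g)\in C\}.
\]
The set $R$ is analytic. Suppose a coupling $\pi$ of $p$ with itself has $\pi(R)>0$. By the Jankov--von Neumann selection theorem \cite[Proposition 7.49]{bs}, the map from $C$ onto $R$ has a universally measurable section. Push $\pi|_R$ through it to obtain a nonzero measure $\theta$ on $C$, whose images under $x$ and $gx$ are both at most $p$. The two images of $\theta'=\frac12(\theta+J_*\theta)$ are then one measure $q\le p$. So $\theta'+(p-q)\otimes\delta_e$ is a balanced test that gives positive mass to $C$, a contradiction.

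Hence $R$ misses $X_0\times X_0$ for a conull Borel set $X_0$. Define $\tilde\kappa(gx)=g\kappa(x)$ for $x\in X_0$ and $g\in G$. This is well defined: if $gx=g'x'$ with $x,x'\in X_0$, then $\kappa(x')=g'^{-1}g\kappa(x)$ because $(x,x')\notin R$. Put $\tilde\kappa=\delta_0$ outside $GX_0$. Then $\tilde\kappa$ is equivariant and agrees with $\kappa$ on $X_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\begin{proof}
We use the unstopped walk with $x_0\sim\mu$. Lemma~\ref{lem:walk}(i) applies, since its proof uses only $J_*\sigma=\sigma$.

\emph{Step 1: reduction to measures that span.} Let $U(x)$ be the smallest linear subspace with $\kappa(x,U(x))=1$. It is the range of the matrix $\int vv^T(1+\|v\|^2)^{-1}\kappa(x,dv)$, so it is Borel in $x$. From $T\kappa=\kappa$ we get $g^{-1}U(gx)\subseteq U(x)$ for $\sigma$-a.e.\ $(x,g)$. Applying $J$ gives the opposite inclusion. Thus $U(gx)=gU(x)$ holds $\sigma$-a.e.

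In particular, the walk preserves $\dim U(x)$. We may condition $\sigma$ on each value $d$ of this dimension, which keeps it $J$-invariant. The case $d=0$ is trivial, so let $d\ge1$. Choose linear isometries $I_x\colon\R^d\to U(x)$ that are Borel in $x$, and put
\[
A(x,g)=I_{gx}^{-1}\rho(g)I_x\in GL_d(\R)
\]
whenever $U(gx)=gU(x)$. Through $I_x$, regard $\kappa(x)$ as a measure on $\R^d$. No proper subspace carries it. Let $A_j=A(x_0,\Gamma_j)$, which is the product of the matrices of the first $j$ moves. Since $A_j^{-1}=A(x_j,\Gamma_j^{-1})$, Lemma~\ref{lem:walk}(i) shows that $A_j$ and $A_j^{-1}$ have the same law.

\emph{Step 2: the products are tight.} Define
\[
b(x)=\min_{\|u\|=1}\int\min(1,|u\cdot v|)\,\kappa(x,dv).
\]
The integral is continuous and positive in $u$, so $b$ is Borel and positive. For each unit vector $u$, the set $\{v:|u\cdot v|\ge b(x)/2\}$ has $\kappa(x)$-measure at least $b(x)/2$. Also, for each matrix $M$, a top right singular vector $u$ satisfies $\|Mv\|\ge\|M\|\,|u\cdot v|$ for all $v$.

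Given the path, draw $v_j\sim\kappa(x_j)$. Because $T^j\kappa=\kappa$, the vector $A_j^{-1}v_j$ has law $\bar\kappa=\int\kappa(x)\,\mu(dx)$ for every $j$. On the event $\{b(x_j)\ge\varepsilon,\ \|A_j^{-1}\|>R\}$, its norm exceeds $R\varepsilon/2$ with conditional probability at least $\varepsilon/2$. Therefore
\[
\Pb(\|A_j^{-1}\|>R)\le\mu(b<\varepsilon)+\frac2\varepsilon\,\bar\kappa\big(\|v\|>R\varepsilon/2\big).
\]
The right side does not depend on $j$, and it is small if we choose $\varepsilon$ small and then $R$ large. By Step 1, the same bound holds for $\|A_j\|$. Writing $H_{j,R}$ for the event $\{\|A_j\|\le R,\ \|A_j^{-1}\|\le R\}$, we conclude that
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\ \inf_j\ \Pb(H_{j,R})=1.
\end{equation}

\emph{Step 3: a positive invariant weight.} Let $\mathcal H$ be the complex Hilbert space $L^2(X\times\R^d,\mu\otimes d\xi)$. For $\phi\in\mathcal H$, and with $A=A(x,g)$, put
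\[
(L\phi)(x,g,\xi)=|\det A|^{-1/2}\phi(gx,A^{-T}\xi),\qquad(\Pi\phi)(x,\xi)=\int_G(L\phi)(x,g,\xi)\,K(x,dg).
\]
Under $\sigma$, the point $gx$ has law $\mu$. Together with a change of variables in $\xi$, this shows that $L$ is an isometry from $\mathcal H$ into $L^2(\sigma\otimes d\xi)$. Hence $\Pi$ is a contraction of $\mathcal H$. Viewing $\phi$ as a function of $(x,g,\xi)$, we have $\|L\phi-\phi\|^2=2\|\phi\|^2-2\operatorname{Re}\langle\Pi\phi,\phi\rangle$. So
\begin{equation}\label{eq:fixed}
\Pi\phi=\phi\quad\Longrightarrow\quad L\phi=\phi\ \text{ a.e.}
\end{equation}

Let $\phi_0(x,\xi)=e^{-\|\xi\|^2}$. By the mean ergodic theorem for Hilbert space contractions, $\frac1N\sum_{j<N}\Pi^j\phi_0$ converges in $\mathcal H$ to some $\psi\ge0$ with $\Pi\psi=\psi$. We claim that $\psi>0$ a.e. Indeed,
\[
\Pi^j\phi_0(x,\xi)=\E\Big[|\det A_j|^{-1/2}e^{-\|A_j^{-T}\xi\|^2}\,\Big|\,x_0=x\Big]\ge R^{-d/2}e^{-R^2\|\xi\|^2}\,\Pb(H_{j,R}\mid x_0=x).
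\]
Let $Z\subseteq X\times\{\|\xi\|\le r\}$ have measure $\zeta>0$. By \eqref{eq:tight}, we can choose $R$ such that $(1-\Pb(H_{j,R}))\operatorname{vol}\{\|\xi\|\le r\}\le\zeta/2$ for all $j$. Then $\langle\Pi^j\phi_0,\mathbf 1_Z\rangle\ge R^{-d/2}e^{-R^2r^2}\zeta/2$ for all $j$, and so $\langle\psi,\mathbf 1_Z\rangle>0$. This proves the claim. By \eqref{eq:fixed}, $L\psi=\psi$.

\emph{Step 4: characteristic functions.} Let $\chi(x,\xi)=\int e^{i\xi\cdot v}\kappa(x,dv)$. The equation $T\kappa=\kappa$ reads
\[
\chi(x,\xi)=\int_G\chi(gx,A^{-T}\xi)\,K(x,dg).
\]
Since $|\chi|\le1$, we have $\chi\psi\in\mathcal H$. Since $L\psi=\psi$,
\[
L(\chi\psi)(x,g,\xi)=\chi(gx,A^{-T}\xi)\,\psi(x,\xi)\quad\text{a.e.}
\]
Integrating over $g$ gives $\Pi(\chi\psi)=\chi\psi$, so $L(\chi\psi)=\chi\psi$ by \eqref{eq:fixed}. Dividing by $\psi>0$ yields $\chi(gx,A^{-T}\xi)=\chi(x,\xi)$ a.e. Both sides are continuous in $\xi$, so for $\sigma$-a.e.\ $(x,g)$ they agree for all $\xi$. They are the characteristic functions of $g^{-1}\kappa(gx)$ and $\kappa(x)$ in the coordinates $I_x$. Hence these two measures are equal.
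\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

\begin{proof}
Write $\Delta=\Delta_{\rm reg}$, and let subscripts indicate the measure in an $L^2$ norm or inner product. Orthogonality gives $\|h\|_{p'}^2\le2\|h\|_p^2+2\Delta(h)$, so
\begin{equation}\label{eq:coercive}
2\|h\|_\mu^2\le3\|h\|_p^2+2\Delta(h).
\end{equation}
Every $h$ with finite error and finite defect therefore lies in $L^2(\mu;V)$. On this space define $(Th)(x)=\int g^{-1}h(gx)K(x,dg)$. Since $\sigma$ is $J$-invariant and $\rho$ is orthogonal, $T$ is a self-adjoint contraction. The integrand of $\Delta$ is also $J$-invariant, so
\[
\Delta(h)=\int\|h(gx)-gh(x)\|^2\,d\sigma=2\langle h-Th,h\rangle_\mu.
\]
By \eqref{eq:coercive}, the continuous quadratic functional $\err+\lambda\Delta$ is coercive. Its minimizer $u$ satisfies
\begin{equation}\label{eq:euler}
a(u-f)+2\lambda(u-Tu)=0,\qquad\text{that is,}\qquad u=sf+(1-s)Tu.
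\end{equation}
Iterating $N$ times gives, for $p$-a.e.\ $x$,
\[
u(x)=\E\big[\Gamma_\tau^{-1}f(x_\tau)\mathbf 1(\tau<N)\mid x_0=x\big]+\E\big[\Gamma_N^{-1}u(x_N)\mathbf 1(\tau\ge N)\mid x_0=x\big].
\]
By Lemma~\ref{lem:walk}(ii), the $L^1(p)$ norms of the last term sum over $N$ to at most $\int\|u\|\,d(p+2\lambda\mu)<\infty$, so they tend to zero. The first term converges by dominated convergence, as $x_\tau\sim p$. Hence $u(x)=\E[\Gamma_\tau^{-1}f(x_\tau)\mid x_0=x]$ for $p$-a.e.\ $x$.

Pairing \eqref{eq:euler} with $u$ gives $\lambda\Delta(u)=\langle f-u,u\rangle_p$. Therefore
\[
\err(u)+\lambda\Delta(u)=\langle f-u,f\rangle_p=\|f\|_p^2-\E\big[f(x_\tau)\cdot\Gamma_\tau f(x_0)\big]=D_\lambda,
\]
where the last step again uses $x_\tau\sim p$.

For the second identity, $\err$ and $\Delta$ are convex on $L^2(\mu;V)$ and $\Delta(0)<\varepsilon$. By Lagrange duality under Slater's condition, the constrained infimum equals
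\[
\sup_{\lambda\ge0}\ \inf_h\big(\err(h)+\lambda\Delta(h)-\lambda\varepsilon\big).
\]
The term with $\lambda=0$ is zero, because bounded functions are dense in $L^2(p)$. It can be omitted, since $D_\lambda-\lambda\varepsilon\ge-\lambda\varepsilon\to0$ as $\lambda\to0$.
\end{proof}

\end{document}
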